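# Polynomial Barrier Functions for Stochastic Reach-Avoid Verification Have No Computable Degree Bound in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue recently proved that, on compact domains and for uniformly absolutely continuous transition kernels, polynomial barrier functions certify every infinite-horizon reach-avoid specification that holds with a strict margin. This paper determines the state dimensions in which that theorem can be made effective, for polynomial systems with rational data and disturbances uniform on a box. In dimension one, uniform absolute continuity makes the worst-case reach-avoid probability computable, and a sufficient degree can be computed from the data and the margin. In dimension two, both conclusions fail. We construct one planar polynomial system with transition density at most one, whose safe, initial and target sets are discs. As the radius of the target grows, the reach-avoid probability jumps from zero to one at an uncomputable value. Just above this value, the degree needed to certify any positive probability exceeds every computable function of the inverse distance to it. The planar system has one non-additive disturbance. From dimension three on, purely additive noise suffices.

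## 1 Introduction

Reach-avoid verification asks whether a stochastic system enters a target set, without first leaving a safe set, with at least a prescribed probability. Barrier functions reduce this question to functional inequalities, and for polynomial systems these inequalities can be attacked by sum-of-squares (SOS) programming [1].

Converse theorems state that the reduction loses nothing. Xue and Ong [2] obtained lower semicontinuous barrier functions whenever the specification holds with a strict margin on a compact initial set. Xue [3] then showed that uniform absolute continuity of the transition kernels yields polynomial barrier functions and a complete SOS hierarchy. One motivation given in [3] is to tell a violated specification apart from an unsuccessful search.

Completeness achieves this only if one knows when to stop raising the degree, and [3] gives no degree bound. There is reason to hope for one. Simulations of computing machines on bounded domains store information in arbitrarily fine digits of the state, and a bounded transition density randomizes those digits at every step.

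We show that the hope is justified on the line and in no higher dimension. All our results concern polynomial systems that satisfy the assumptions of [3] and whose disturbances are uniform on a box. The contributions are the following.

1. For scalar systems with rational data, the worst-case reach-avoid probability can be computed to any accuracy. A sufficient barrier degree can be computed from the data and the margin (Theorem 1).
2. For every $r^\star\in(1/4,1/2)$ that is computably approximable from above, we construct a planar system with rational coefficients and transition density at most one. It reaches a target disc of radius $r\in[1/4,1/2]$ with probability zero if $r\le r^\star$, and with probability one otherwise (Theorem 2). In dimension three or more, the same holds with additive noise alone (Corollary 1).
3. For one such system, no algorithm distinguishes probability zero from probability one. As $r\downarrow r^\star$, the least barrier degree outgrows every computable function of $1/(r-r^\star)$, although the probability remains equal to one (Theorem 3).

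### Related Work

Several quantitative limits of polynomial certificates are known. Convergence rates for SOS hierarchies follow from regularity of the underlying solutions and effective Positivstellensätze [4]. Polynomial Lyapunov functions can require degree exponential in a conditioning parameter [5], and restricting to templates can destroy completeness for almost-sure reachability [6].

Reachability is undecidable for planar piecewise affine maps [7] and for scalar piecewise nonlinear maps [8]. Stability of polynomial vector fields was recently shown to be undecidable in sufficiently large dimension [9, 10]. These systems are deterministic. The closest stochastic result we know is that of Bouyer et al. [11]: reachability probabilities of stochastic hybrid systems cannot be approximated, even with continuously distributed delays. That model switches between modes according to guards. Our example is a single polynomial map, and noise with a bounded density acts on its whole state.

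In the other direction, perturbations can make verification decidable for robust systems [12, 13], and noise can make invariant measures computable [14]. Tkachev and Abate [15] identified absorbing sets as the obstacle to computing infinite-horizon probabilities. Theorem 1 follows their strategy. It also uses the observation, familiar from random dynamics with bounded noise [16], that the relevant invariant sets on the line are finite unions of intervals.

**From Exact to Noisy Computation.** Our construction uses Minsky's prime encoding of counters [17], a one-register simulation in the spirit of [8], and interval arithmetic [18]. The idea of placing a transition at Chaitin's constant comes from Purcell, Li and Cubitt [19], who did so for quantum spin systems. The new ingredient is a polynomial embedding that survives noise. The state represents an interval that encloses a register value, and additive noise can only widen this interval. Wide intervals trigger a restart, so every finite computation is almost surely carried out eventually. The example is not robust to perturbations of its dynamics, which is consistent with [12, 13].

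Section 2 fixes the setting. Section 3 treats scalar systems, Section 4 constructs the planar system, and Section 5 derives the degree lower bound. Section 6 gives two small examples, and Section 7 concludes.

We write $\mathbb N$ for the nonnegative integers, $\overline\Delta$ for the closure of a set $\Delta$, $\mu$ for Lebesgue measure, and $\|\cdot\|$ for the Euclidean norm. A real number is *lower semicomputable* if the rationals below it form a recursively enumerable set, and *upper semicomputable* if the rationals above it do. A real with both properties is computable.

## 2 Preliminaries

This section specifies the systems under study and recalls the results that we use.

### 2.1 Discrete-Time Stochastic Systems

We study systems
$$
\boldsymbol x_{k+1}=\boldsymbol f(\boldsymbol x_k,\boldsymbol\theta_k),\qquad k\in\mathbb N, \tag{1}
$$
with $\boldsymbol x_k\in\mathbb R^n$. The map $\boldsymbol f$ is polynomial in $(\boldsymbol x,\boldsymbol\theta)$. The disturbances are independent and uniform on a compact box $\Theta\subset\mathbb R^m$ with nonempty interior. The transition kernel is $\mathbb P(\boldsymbol x,A)=\Pr(\boldsymbol f(\boldsymbol x,\boldsymbol\theta)\in A)$. A set $D$ is *invariant* if $\boldsymbol f(D,\Theta)\subseteq D$.

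Given a safe set $\mathcal X$ and a target $\mathcal X_r$, let $\tau$ be the first time at which the trajectory is in $\mathcal X_r$ without having left $\mathcal X$. The reach-avoid probability $\mathbb P_{\rm RA}(\boldsymbol x)$ is the probability that $\tau<\infty$ when $\boldsymbol x_0=\boldsymbol x$. The assumptions of [3] take the following form in this setting.

**Assumption 1.** The sets $\mathcal X_r\subset\mathcal X$ are bounded and open. The initial set $\mathcal X_0\subseteq\mathcal X\setminus\mathcal X_r$ is nonempty and compact. A compact set $\widehat{\mathcal X}$ contains $\overline{\mathcal X}\cup\boldsymbol f(\overline{\mathcal X},\Theta)$. All four sets are semialgebraic.

**Assumption 2** (Uniform absolute continuity). For each $\rho>0$ there is $\eta>0$ such that $\mathbb P(\boldsymbol x,A)<\rho$ for all $\boldsymbol x\in\mathcal X\setminus\mathcal X_r$ and all Borel sets $A\subseteq\widehat{\mathcal X}$ with $\mu(A)<\eta$.

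An instance is *rational* if $\boldsymbol f$, $\Theta$ and the four sets are described with rational coefficients.

**Problem 1.** Given a rational instance satisfying Assumptions 1 and 2, compute $P^\star:=\inf_{\boldsymbol x\in\mathcal X_0}\mathbb P_{\rm RA}(\boldsymbol x)$ to a prescribed accuracy.

### 2.2 Polynomial Barrier Functions

A polynomial $v$ is a *barrier function for the threshold* $\epsilon\in(0,1)$ if, for some $\gamma\in(0,1)$ and $\beta\ge0$,
$$
\begin{cases}
v(\boldsymbol x)\ge\epsilon-\dfrac{(1-\epsilon)\beta}{1-\gamma}, & \boldsymbol x\in\mathcal X_0,\\[2mm]
\beta+v(\boldsymbol x)\le\gamma\,\mathbb E_{\boldsymbol\theta}[v(\boldsymbol f(\boldsymbol x,\boldsymbol\theta))], & \boldsymbol x\in\overline{\mathcal X\setminus\mathcal X_r},\\[1mm]
v(\boldsymbol x)\le1, & \boldsymbol x\in\overline{\mathcal X_r},\\[1mm]
(1-\gamma)v(\boldsymbol x)\le-\beta, & \boldsymbol x\in\overline{\widehat{\mathcal X}\setminus\mathcal X}.
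\end{cases} \tag{2}
$$

**Proposition 1** ([3, Theorem 2]). *Let Assumptions 1 and 2 hold. If a polynomial barrier function for $\epsilon$ exists, then $\mathbb P_{\rm RA}\ge\epsilon$ on $\mathcal X_0$. If $\mathbb P_{\rm RA}>\epsilon$ on $\mathcal X_0$, then one exists.*

Every feasible point of the SOS programs in [3] satisfies (2). Degree lower bounds for (2) therefore apply to those programs, whatever multipliers are used.

We also use the Tarski–Seidenberg theorem [20]: an algorithm converts each first-order formula over the reals with rational coefficients into an equivalent quantifier-free formula.

**Lemma 1.** *Given a rational instance, a degree $d$ and a rational $\epsilon$, it is decidable whether a barrier function for $\epsilon$ of degree at most $d$ exists. If $\epsilon$, or coefficients in the descriptions of the sets, are left as real parameters, one can compute a semialgebraic description of the feasible parameter values.*

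**Proof.** The moments of $\boldsymbol\theta$ are computable rationals. Hence the expectation in (2) is a computable rational polynomial in $\boldsymbol x$ and the coefficients of $v$. Closures of semialgebraic sets are first-order definable. Thus feasibility of (2) in degree at most $d$ is expressed by a first-order formula. ∎

## 3 Scalar Systems

In this section we solve Problem 1 for $n=1$. Assumption 2 forces each state to spread over an interval whose length is bounded below. The region that traps the system then has finitely many components, and quantifier elimination can find it.

**Theorem 1.** *For rational instances with $n=1$ that satisfy Assumptions 1 and 2:*

1. *An algorithm computes $P^\star$ to any prescribed accuracy.*
2. *An algorithm, given the instance and rationals $\epsilon\in(0,1)$ and $\delta>0$, returns an integer $d$ with the following property. If $P^\star\ge\epsilon+\delta$, then a barrier function for $\epsilon$ of degree at most $d$ exists.*

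**Proof.** Put $C=\mathcal X\setminus\mathcal X_r$. Since $C\subset\mathbb R$ is semialgebraic, $\overline C\setminus C$ is finite.

**Step 1: The Trap.** Let $\eta$ correspond to $\rho=1$ in Assumption 2. For $x\in C$, the set $f(x,\Theta)$ is a compact interval of transition probability one, so its length is at least $\eta$. By continuity, this bound holds for all $x\in\overline C$.

Let $D^\star$ be the union of all invariant subsets of $\overline C$. It is invariant, and it is compact because closures of invariant sets are invariant. The set $T=f(D^\star,\Theta)\subseteq D^\star$ is also compact and invariant. Each of its components has length at least $\eta$. Thus $T$ is a union of finitely many compact intervals, possibly none.

From a state in $D^\star\cap C$, the next state lies in $D^\star\subseteq\overline C$. By Assumption 2, it almost surely avoids the finite set $\overline C\setminus C$. Hence the trajectory almost surely stays in $C$ forever, and
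$$
\mathbb P_{\rm RA}=0\quad\text{on }D^\star\cap C. \tag{3}
$$

**Step 2: Escape from the Remaining States.** Let $Y=\overline{C\setminus T}$. The set $Y\cap T$ lies in the boundary of $T$ and is therefore finite. Suppose that $D\subseteq Y$ is invariant and $x\in D$. Then $x\in D^\star$, so the nondegenerate interval $f(x,\Theta)$ lies in $Y\cap T$, which is impossible. Hence $Y$ has no nonempty invariant subset.

The set of states reachable from any given point is invariant. So from each $x\in Y$, some finite disturbance sequence leads out of $Y$. Since $Y$ is closed, this remains true for all nearby states and sequences. By compactness, there are $k_0\geq1$ and $\alpha>0$ such that from every $x\in Y$ the system leaves $Y$ within $k_0$ steps with probability at least $\alpha$. The Markov property gives
$$
\Pr(x_0,\dots,x_k\in Y)\le(1-\alpha)^{\lfloor k/k_0\rfloor} \tag{4}
$$
for every initial state.

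**Step 3: Two-Sided Bounds.** Let $Z_k$ be the union of all invariant subsets of $\overline C$ that consist of at most $k$ compact intervals. Quantifying over the endpoints gives a first-order definition of $Z_k$, so a semialgebraic description can be computed. We have $Z_k\subseteq D^\star$ for every $k$, and $T\subseteq Z_k$ for large $k$.

For the trajectory starting at $x\in\mathcal X_0$, set
$$
a_k(x)=\Pr(\tau\le k),\qquad b_k(x)=\Pr(x_0,\dots,x_k\in C\setminus Z_k).
$$
By (3), $a_k\le\mathbb P_{\rm RA}\le a_k+b_k$. By (4), $\sup_{\mathcal X_0}b_k\to0$.

**Step 4: Evaluating the Bounds.** Each of the two events is described by a quantifier-free formula in $x$ and $mk$ disturbance coordinates. Let $b$ be the sum of the degrees of the polynomials in this formula. Divide the range of each disturbance coordinate into $H$ disjoint intervals of equal length.

Fix $x$ and all coordinates but one. The polynomials that do not vanish identically in the remaining coordinate have at most $b$ roots in total. So the truth value is constant on all but at most $b$ of its intervals. Rounding this coordinate to the midpoint of its interval changes the probability by at most $b/H$. Rounding all coordinates in turn changes it by at most $mkb/H$, uniformly in $x$.

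The rounded probability is a finite rational combination of indicators of semialgebraic sets of $x$. Its extrema over $\mathcal X_0$ can be computed exactly. Therefore $\inf_{\mathcal X_0}a_k$ and $\sup_{\mathcal X_0}b_k$ can be computed to any accuracy. Increasing $k$ until the latter is certified to be small proves the first claim.

**Step 5: The Degree Bound.** Compute a rational $\tilde P$ within $\delta/4$ of $P^\star$. If $\tilde P\le\epsilon+\delta/2$, then $P^\star<\epsilon+\delta$, and we return $0$. Otherwise $P^\star>\epsilon$. We then test $d=0,1,\dots$ by Lemma 1 and return the first feasible degree, which exists by Proposition 1. ∎

## 4 A Planar System with a Prescribed Critical Radius

In this section we construct the main example. We first encode a lower semicomputable number in a program with one real register. We then replace the branches of the program by two polynomials, and finally build a noisy system from them.

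The system has the form
$$
\boldsymbol x_{k+1}=\boldsymbol g(\boldsymbol x_k,\theta_{k,3})+\begin{pmatrix}\theta_{k,1}\\ \theta_{k,2}\end{pmatrix},
\qquad \Theta=[-1,0]\times[0,1]\times[\tfrac12,1]. \tag{5}
$$
Its sets are the discs
$$
\begin{aligned}
\mathcal X&=\{\|\boldsymbol x\|<4\},\\
\mathcal X_0&=\{\|\boldsymbol x-(-\tfrac12,\tfrac12)\|\le\tfrac14\},\\
\mathcal X_r&=\{\|\boldsymbol x-(\tfrac12,\tfrac12)\|<r\},\qquad r\in[\tfrac14,\tfrac12].
\end{aligned} \tag{6}
$$

**Theorem 2.** *Let $r^\star\in(1/4,1/2)$ be upper semicomputable. There are a polynomial map $\boldsymbol g$ with rational coefficients and a rational disc $\widehat{\mathcal X}$ with the following properties for every real $r\in[1/4,1/2]$. The instance (5)–(6) satisfies Assumptions 1 and 2, with $\mathbb P(\boldsymbol x,A)\le\mu(A)$, and for all $\boldsymbol x\in\mathcal X_0$,*
$$
\mathbb P_{\rm RA}(\boldsymbol x)=\begin{cases}0,&r\le r^\star,\\ 1,&r>r^\star.\end{cases} \tag{7}
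$$
*If $r<r^\star$, every trajectory from $\mathcal X_0$ stays at distance at least $r^\star-r$ from the target.*

Throughout this section, $\omega:=1/2-r^\star\in(0,1/4)$. This number is lower semicomputable.

### 4.1 Register Programs

A *register program* consists of a rational $h>0$, distinct rationals $c_1,\dots,c_J$, and maps
$$
F_j(s)=G_j\Big(s,\frac1{s-c_j}\Big),\qquad j=1,\dots,J,
$$
where each $G_j$ is a polynomial with rational coefficients. The *guard* of $F_j$ is $I_j=[c_j+h,c_j+2h]$. The *reachable set* $O$ is the smallest set that contains $0$ and contains $F_j(o)$ whenever $o\in O\cap I_j$. The program is *separated* if there is $\Delta>0$ such that
$$
o\in O,\quad \operatorname{dist}(o,I_j)<\Delta\quad\Longrightarrow\quad o\in I_j. \tag{8}
$$

**Lemma 2.** *There is a separated register program with $O\subseteq[-1/4,1/4]$ and $\sup O=\omega$.*

**Proof.**

**Step 1: A Counter Machine.** Choose a rational $\kappa$ with $1<\omega/\kappa<3/2$. For $b\in\mathbb N$, let $\nu(b)$ be the unique number of the form $2^i3^{-b}$, $i\in\mathbb N$, in $[1,2)$. Since $\log_23$ is irrational, these numbers are dense in $[1,2]$. The set
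$$
E=\{b\in\mathbb N:\kappa\,\nu(b)<\omega\}
$$
is recursively enumerable, and $\sup_{b\in E}\kappa\,\nu(b)=\omega$.

Consider counter machines with three kinds of instruction: increment a counter, choose nondeterministically between two successors, and branch on whether a counter is zero, decrementing it if it is not. Counter machines recognize all recursively enumerable sets [17]. Hence some machine, started with all counters zero, can reach its final location with exactly the counter vectors $(b,0,\dots,0)$, $b\in E$. It guesses $b$ into two counters, runs a recognizer for $E$ on the second copy, and then clears all counters but the first.

**Step 2: One Real Register.** We simulate this machine with finitely many locations and a real register $y$. Each instruction is enabled on an interval $[a,a+1]$ and applies a rational function whose only possible pole is $a-1$. Different instructions at one location have different values of $a$.

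Counter values $n_1,n_2,\dots$ are stored as $y=1/N$, where $N=2\prod_i p_i^{n_i}$ and $p_1=3,p_2=5,\dots$ are the odd primes. Thus $y\in(0,1/2]$. The simulation begins at a new location with $y=0$, whose only instruction has guard $[0,1]$ and sets $y:=1/2$. An increment is $y:=y/p_i$ with guard $[0,1]$. A nondeterministic choice uses two identity instructions, with guards $[0,1]$ and $[-1/2,1/2]$.

A zero test must decide whether $p=p_i$ divides $N$ without losing $N$. It uses the following instructions.

| Instruction | Guard | Update |
|---|---|---|
| T1 | $[0,1]$ | $y:=-2y/(1+y)^2$ |
| T2 | $[-1,0]$ | $y:=2y/(2+y)$ |
| T3 | $[-9/4,-5/4]$ | $y:=-y$ |
| T4 | $[1,2]$ | $y:=2/y-1$ |

Instruction T1 turns $1/N$ into $-2/X$, where
$$
X=N+2+1/N.
$$
Both the integer part and the fractional part of $X$ determine $N$. Control passes to position $0$ of a cycle of $p$ new locations. At each of them, T2 advances along the cycle and T3 leaves it.

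Instruction T2 replaces $X$ by $X-1$. While $X>2$, we have $y\in(-1,0)$, and only T2 is enabled. When $X=1+1/N$, we have $y\in(-2,-4/3]$, and only T3 is enabled. In both cases $y$ is at distance at least $1/4$ from the other guard.

Thus T2 runs $N+1$ times, and the cycle is left at position $1$ exactly when $p$ divides $N$. Instruction T3 leads to a new location that records the position, where T4 restores $y=1/N$. If $p$ divides $N$, we then apply $y:=py$ with guard $[0,1]$. Control passes to the appropriate successor of the test.

**Step 3: Output.** On arrival at the final location, $y=1/(2\cdot3^b)$ with $b\in E$. We give this location a self-loop $y:=2y$ with guard $[-1/4,3/4]$, and an output instruction with guard $[1,2]$.

Since $\nu(b)<3/2$, the register stays below $3/4$ until it equals $\nu(b)$. So exactly one of the two instructions is enabled at a time, and $y$ is at distance at least $1/4$ from the other guard. The output instruction fires with $y=\nu(b)$.

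**Step 4: Removing the Locations.** Number the locations $\ell=0,1,\dots$, with the starting location first, and represent $(\ell,y)$ by $s=h(10\ell+y)$. All guards and reachable register values lie in $[-3,3]$. Choose a rational $h>0$ so small that all the intervals $h(10\ell+[-3,3])$ lie in $[-\kappa/2,\kappa/2]$. Let the output instruction produce $s=\kappa y$.

A guard $[a,a+1]$ at location $\ell$ becomes $[c+h,c+2h]$, where $c=h(10\ell+a-1)$. The only possible pole of its update is $c$, and these numbers $c$ are distinct. We have therefore obtained a register program.

Its outputs are the numbers $\kappa\,\nu(b)\in[\kappa,\omega)$, $b\in E$. All its other reachable values lie in $[-\kappa/2,\kappa/2]$. Different locations are at distance at least $4h$ from each other, so (8) holds with $\Delta=\min\{h/4,\kappa/2\}$. ∎

### 4.2 Polynomial Encoding of the Branches

We next remove the divisions and case distinctions. An auxiliary variable $w\in[1/2,1]$ guesses the quotient $h/(s-c_j)$. The range of $w$ enforces the guard, and a polynomial $q$ measures the error of the guess. Put $B=[-2,2]\times[1/2,1]$.

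**Lemma 3.** *For the program of Lemma 2, there are $q,\sigma\in\mathbb Q[s,w]$ and constants $\zeta\in(0,1/8]$ and $L>0$ such that $|q|\le1$ on $B$ and:*

*(a) for every $j$ and $s\in I_j$, some $w\in[1/2,1]$ satisfies $q(s,w)=0$ and $\sigma(s,w)=F_j(s)$;*

*(b) if $(s,w)\in B$ and $t:=\operatorname{dist}(s,O)+q(s,w)^2\le\zeta$, then $\operatorname{dist}(\sigma(s,w),O)\le Lt$.*

**Proof.**

**Step 1: Interpolation.** Define
$$
q_j=1-\frac{w(s-c_j)}h,\qquad \sigma_j=G_j\Big(s,\frac{w(1+q_j)}h\Big).
$$
The second argument of $G_j$ is a Newton approximation of the reciprocal. For $s\neq c_j$,
$$
\frac{w(1+q_j)}h=\frac{1-q_j^2}{s-c_j}. \tag{9}
$$

For $i\ne j$, we have $q_i-q_j=w(c_i-c_j)/h$. The ideal $(q_i,q_j)$ of $\mathbb Q[s,w]$ therefore contains $w$, and hence contains $1$. It follows that the ideals $(q_j^2)$ are pairwise comaximal. The Chinese remainder theorem gives $\sigma\in\mathbb Q[s,w]$ with
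$$
\sigma\equiv\sigma_j\pmod{q_j^2}\qquad\text{for all }j. \tag{10}
$$
Let $q$ be $\prod_jq_j$ multiplied by a positive rational so small that $|q|\le1$ on $B$.

For $s\in I_j$, the value $w=h/(s-c_j)$ lies in $[1/2,1]$ and gives $q_j=0$. Claim (a) follows from (9) and (10).

**Step 2: Identifying the Branch.** Below, $C_1,C_2,C_3$ depend only on the program and on $q,\sigma$. Let $(s,w)$ be as in (b), and choose $j$ minimizing $|q_j(s,w)|$. For $i\ne j$,
$$
|q_i|\ge\frac{|q_i-q_j|}2\ge\frac{|c_i-c_j|}{4h}.
$$
Hence $|q_j|\le C_1|q|\le C_1\sqrt t$. Since $c_j+h/w\in I_j$,
$$
\operatorname{dist}(s,I_j)\le\Big|s-c_j-\frac hw\Big|=\frac{h|q_j|}w\le2hC_1\sqrt t.
$$

Choose $\zeta\in(0,1/8]$ with $\zeta+2hC_1\sqrt\zeta<\min\{\Delta,h/2\}$. Let $o\in\overline O$ be nearest to $s$. Then $|s-o|\le t$ and $\operatorname{dist}(o,I_j)<\Delta$. By (8), $o$ is a limit of points of $O\cap I_j$. Therefore $o\in I_j$ and $F_j(o)\in\overline O$.

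**Step 3: The Error.** Both $s$ and $o$ lie in $[c_j+h/2,c_j+3h]$, which excludes the pole. Hence $|F_j(s)-F_j(o)|\le C_2t$. By (9) and (10), $|\sigma(s,w)-F_j(s)|\le C_3q_j^2\le C_3C_1^2t$. Claim (b) follows with $L=C_2+C_3C_1^2$. ∎

### 4.3 The Noisy System

Write a state $\boldsymbol x=(x_1,x_2)$ in terms of the midpoint and half-width of the interval $[x_1,x_2]$:
$$
s=\frac{x_1+x_2}2,\qquad e=\frac{x_2-x_1}2.
$$
Let $S=\max_B|\sigma|$, and fix an integer $M$ with
$$
M\ge24(L+1),\qquad (1-\zeta/3)^M\le\frac1{2S+1}. \tag{11}
$$
Define the polynomials
$$
\begin{aligned}
z&=e+q(s,w)^2, & \psi&=(1-z/3)^M,\\
\bar s&=(1-e)^2\,\psi\,\sigma(s,w), & \bar e&=\tfrac12(1-e)^2(1-\psi),
\end{aligned}
$$
and set
$$
\boldsymbol g(\boldsymbol x,w)=(\bar s-\bar e,\ \bar s+\bar e). \tag{12}
$$

If $e=0$ and the guess $w$ is exact, then $\boldsymbol g$ executes one instruction exactly. If $e=1$, it returns the origin, which restarts the program. The next lemma shows that, whatever the disturbances are, the interval $[x_1,x_2]$ continues to meet $\overline O$.

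**Lemma 4.** *The compact set $\mathcal K=\{\boldsymbol x:\operatorname{dist}(s,O)\le e\le3/2\}$ is invariant for (5) with the map (12).*

**Proof.** Let $\boldsymbol x\in\mathcal K$ and $w=\theta_3$. Then $|s|\le7/4$, so $(s,w)\in B$, $0\le z\le5/2$ and $0<\psi\le1$. Put $a=(1-e)^2\in[0,1]$. We have $0\le\bar e\le1/2$, and we claim that
$$
\operatorname{dist}(\bar s,O)\le\bar e. \tag{13}
$$

Suppose first that $z>\zeta$. By (11), $\psi S\le(1-\psi)/2$. Hence $|\bar s|\le\bar e$, which gives (13) because $0\in O$.

Suppose next that $z\le\zeta$. Since $\operatorname{dist}(s,O)+q^2\le z$, Lemma 3(b) provides $o\in\overline O$ with $|\sigma-o|\le Lz$. We have $|o|\le1/4$ and $1-a\le2z\le1/4$. Moreover,
$$
1-\psi=\frac z3\sum_{i=0}^{M-1}(1-z/3)^i\ge\frac{Mz\psi}3.
$$
Therefore
$$
\begin{aligned}
|\bar s-o|&\le a\psi\,|\sigma-o|+\big[(1-\psi)+\psi(1-a)\big]\,|o|\\
&\le\tfrac14(1-\psi)+(L+1)z\psi\\
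&\le\Big(\frac14+\frac{3(L+1)}M\Big)(1-\psi)\\
&\le\tfrac38(1-\psi)\le\tfrac a2(1-\psi)=\bar e.
\end{aligned}
$$
This proves (13).

The next state has midpoint $\bar s+(\theta_1+\theta_2)/2$ and half-width $\bar e+(\theta_2-\theta_1)/2$. Since $\theta_1\le0\le\theta_2$, we have $|\theta_1+\theta_2|\le\theta_2-\theta_1\le2$. So the half-width grows at least as much as the midpoint moves, and it is at most $3/2$. The next state therefore lies in $\mathcal K$. ∎

**Proof of Theorem 2.**

**Step 1: The Assumptions.** Take $\boldsymbol g$ from (12). Let $\widehat{\mathcal X}$ be a closed disc about the origin, of integer radius greater than $4$, that contains $\boldsymbol f(\overline{\mathcal X},\Theta)$. Then Assumption 1 holds. Conditionally on $\theta_3$, the next state is uniform on a unit square. Hence $\mathbb P(\boldsymbol x,A)\le\mu(A)$, and Assumption 2 holds.

Points of $\mathcal X_0$ satisfy $|s|\le e\le3/4$, so $\mathcal X_0\subseteq\mathcal K$. On $\mathcal K$, we have $\|\boldsymbol x\|^2=2(s^2+e^2)<11$. By Lemma 4, no trajectory from $\mathcal X_0$ leaves $\mathcal X$.

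**Step 2: Small Targets.** On $\mathcal K$,
$$
x_1=s-e\le\sup O=\tfrac12-r^\star,
$$
whereas $x_1>1/2-r$ on $\mathcal X_r$. This proves (7) for $r\le r^\star$, as well as the distance bound.

**Step 3: Steering into Large Targets.** Let $r>r^\star$. Choose $o\in O$ with $o>1/2-r$, and a run $0=o_0,o_1,\dots,o_l=o$ of the program. Here $l\ge1$ because $o>0$. From any state in $\mathcal K$, apply the following disturbances.

1. Take any $\theta_3$, and $-\theta_1=\theta_2=1-\bar e\in[1/2,1]$. The new state has $e=1$.
2. Take any $\theta_3$, and $\theta_1=\theta_2=0$. The new state is $(0,0)$.
3. At $(o_i,o_i)$, choose $\theta_3$ by Lemma 3(a) for the instruction leading to $o_{i+1}$. Then $z=0$ and $\boldsymbol g=(o_{i+1},o_{i+1})$. Take $\theta_1=\theta_2=0$, except that $\theta_2=1/2-o$ in the last step.

After $k=l+2$ steps the state is $(o,1/2)$, which lies in the open set $\mathcal X_r$.

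**Step 4: Probability One.** The $k$-step map is uniformly continuous on $\mathcal K\times\Theta^k$. So there is $\delta>0$, independent of the starting state, such that every disturbance sequence within $\delta$ of the steering sequence also ends in $\mathcal X_r$. Every ball of radius $\delta$ centered in $\Theta^k$ has probability at least some $\alpha>0$.

By invariance of $\mathcal K$ and the Markov property, $\Pr(\tau>ik)\le(1-\alpha)^i$ for all $i$. Hence $\mathbb P_{\rm RA}=1$ on $\mathcal X_0$. ∎

Storing the third disturbance in the state makes all the noise additive.

**Corollary 1** (Additive Noise). *Let $n\ge3$, and let $r^\star$ be as in Theorem 2. There is a rational polynomial system $\boldsymbol x_{k+1}=\boldsymbol g_n(\boldsymbol x_k)+\boldsymbol\theta_k$ on $\mathbb R^n$, with $\boldsymbol\theta_k$ uniform on a box, that satisfies Assumptions 1 and 2 and (7) for all $r\in[1/4,1/2]$. Its four sets are balls, and only the target depends on $r$.*

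**Proof.** Let $\boldsymbol g_n(\boldsymbol x)=(\boldsymbol g((x_1,x_2),x_3),0,\dots,0)$ and $\Theta=[-1,0]\times[0,1]\times[1/2,1]^{n-2}$. Extend the centers in (6) by coordinates equal to $3/4$. Increase the safe radius to $4+n$, and take $\widehat{\mathcal X}$ sufficiently large. The transition density is at most $2^{n-2}$.

The set $\mathcal K\times[1/2,1]^{n-2}$ is invariant, contains $\mathcal X_0$, and lies in $\mathcal X$. Step 2 above is unchanged. In Step 3, the first move works for any value of $x_3$, and each later value of $w$ is loaded into $x_3$ one step in advance. The last move sets $x_3=\dots=x_n=3/4$. Step 4 then applies. ∎

## 5 Limits of Sum-of-Squares Verification

We now choose the critical radius and derive the consequences for barrier synthesis. Let $\Omega\in(0,1)$ be the halting probability of a universal prefix-free machine. Chaitin [21] proved that $\Omega$ is lower semicomputable and that, for some constant $c$, every prefix-free program printing its first $j$ binary digits has length at least $j-c$. In particular, $\Omega$ is not computable.

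Fix the system of Theorem 2, or one of the systems of Corollary 1, with
$$
r^\star=\frac12-\frac\Omega4 .
$$
Let $d(r)$ be the least degree of a polynomial that is a barrier function for *some* $\epsilon\in(0,1)$, with $d(r)=\infty$ if there is none. We place no restriction on its coefficients, or on $\gamma\in(0,1)$ and $\beta\geq0$. By Proposition 1 and (7), $d(r)$ is finite exactly when $r>r^\star$.

**Theorem 3.** *For this fixed system and radii $r\in[1/4,1/2]$:*

1. *Suppose that an algorithm takes a rational $r$ and halts only if $P^\star=0$. Then there is $r_0<r^\star$ such that it halts on no rational $r\in(r_0,r^\star)$. In particular, no algorithm computes $P^\star$ from $r$ with error less than $1/2$.*
2. *For every computable $\varphi:\mathbb N\to\mathbb N$, and all $r>r^\star$ sufficiently close to $r^\star$,*
$$
\varphi\Big(\Big\lceil\frac1{r-r^\star}\Big\rceil\Big)<d(r)<\infty. \tag{14}
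$$

**Proof.**

**1. Refutation.** Let $r_0$ be the supremum of $1/4$ and all radii on which the algorithm halts. Then $r_0$ is lower semicomputable and $r_0\le r^\star$. Equality would make $r^\star$ both lower and upper semicomputable, so $\Omega$ would be computable. Hence $r_0<r^\star$.

An approximation of $P^\star\in\{0,1\}$ with error less than $1/2$ would give an algorithm that halts exactly when $P^\star=0$. This has just been excluded.

**2. Degree Growth.** We may assume that $\varphi$ is nondecreasing. For $d\in\mathbb N$, put
$$
\varrho_d=\inf\big(\{r\in[\tfrac14,\tfrac12]:d(r)\le d\}\cup\{\tfrac12\}\big).
$$
Apply Lemma 1 with parameters $r$ and $\epsilon$, and eliminate $\epsilon$. This shows that $\varrho_d$ is an algebraic number computable from $d$. By Proposition 1, $\varrho_d\ge r^\star$.

Suppose that the first inequality of (14) fails at some $r>r^\star$. Choose $j$ with $2^{-j-1}<r-r^\star\le2^{-j}$. Then $d(r)\le\varphi(2^{j+1})$, and therefore
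$$
0\le\varrho_{\varphi(2^{j+1})}-r^\star\le2^{-j}.
$$
From $j$ alone we can thus compute a rational within $2^{3-j}$ of $\Omega=2-4r^\star$. This leaves a bounded number of possibilities for the first $j$ digits of $\Omega$. Those digits are consequently printed by a prefix-free program of length $O(\log j)$.

By Chaitin's bound, this can happen for only finitely many $j$. Hence (14) holds for all $r>r^\star$ sufficiently close to $r^\star$. ∎

For example, let $r_j$ be $r^\star$ rounded up to $j$ binary digits. The corresponding instance has description length $O(j)$ and reach-avoid probability one. Yet $d(r_j)$ eventually exceeds every computable function of $j$. Both parts of Theorem 1 therefore fail in every dimension $n\ge2$.

Theorem 2 also covers all possible critical radii in $(1/4,1/2)$. For any rational system with the sets (6) that satisfies Assumptions 1 and 2 and (7), Proposition 1 gives $r^\star=\inf_d\varrho_d$. Thus $r^\star$ must be upper semicomputable.

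## 6 Illustrative Examples

The following two examples can be checked by hand. The first shows that a jump in the probability is not in itself an obstacle to computation. The second traces the zero test of Lemma 2.

**Example 1.** Let $x_{k+1}=x_k/2+\theta_k$, with $\theta_k$ uniform on $[-1,1]$. Take $\mathcal X=(-3,3)$, $\mathcal X_0=\{0\}$ and $\mathcal X_r=(t,3)$, where $0<t<3$.

For $t\ge2$, the interval $[-3,t]$ is invariant. The algorithm of Theorem 1 finds it as $Z_1$ and obtains $P^\star=0$. For $t<2$, the constant disturbance $\theta=1$ leads out of $[-3,t]$ from every point, so the trap is empty. Trajectories from $0$ stay in $(-2,2)$, and (4) gives $P^\star=1$. The probability jumps, but quantifier elimination decides on which side a rational $t$ lies.

**Example 2.** Take $N=6$ and $p=3$. Instruction T1 maps $1/6$ to $-12/49$. Seven applications of T2 give
$$
-\tfrac{12}{43},\ -\tfrac{12}{37},\ -\tfrac{12}{31},\ -\tfrac{12}{25},\ -\tfrac{12}{19},\ -\tfrac{12}{13},\ -\tfrac{12}{7}.
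$$
Since $7\equiv1\pmod3$, the program learns that $3$ divides $N$. Then T3 gives $12/7$, T4 restores $1/6$, and the decrement gives $1/2$. The planar system follows such a run only approximately, and only with small probability in each attempt. Lemma 4 ensures that failed attempts never push $x_1$ beyond $\omega$.

## 7 Conclusion

For polynomial systems with rational data, disturbances uniform on a box and uniformly absolutely continuous transitions, a sufficient barrier degree can be computed from the data and the margin exactly when the state dimension is one. In the plane, the SOS hierarchy of [3] eventually certifies every specification that holds with a strict margin. However, no sound stopping rule detects all violations, even for one fixed system whose reach-avoid probability is always zero or one.

Two questions remain open. For purely additive uniform noise, our results settle dimension one and all dimensions from three on, but not dimension two. Also, the degree of the map $\boldsymbol g$ is fixed but very large, and we do not know whether planar systems of small degree can behave in the same way.
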